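# A threshold of one rule per two samples for generic zero-error learning in Gaussian neuro-fuzzy systems with bounded weights and widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for gradient learning in neuro-fuzzy systems show that the weights approach a stationary point. They do not show that its error is small. We study this question for the Gaussian product system with $n$ rules, $p$ inputs and $J$ samples, trained online in its consequents, centers and reciprocal widths. Let $n\ge\lfloor J/2\rfloor$, and let the learning rate be proportional to $(m+1)^{-\beta}$ with $2/3<\beta\le1$. We prove that, for almost every training set and almost every initial value, the error tends to zero whenever the weights and the widths stay bounded. The proof classifies, for almost every training set, the second-order stationary points with finite widths and positive error. In particular, none of them is a local minimum when $n\ge\lfloor J/2\rfloor$. The number of rules is optimal for $p=1$ and within $p-1$ of optimal in general: if $n\le\lfloor J/2\rfloor-p$, an open set of training sets has a nondegenerate local minimum with positive error.

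*Keywords:* Neuro-fuzzy systems; Online gradient learning algorithm; Local minima; Saddle points; Global optimality

## 1. Introduction

The parameters of a neuro-fuzzy system are commonly tuned by gradient descent on the squared error. For Gaussian membership functions, Wu et al. [20] proposed training the reciprocals of the widths. Li, Long, Ying and Qiao [12] analyzed the corresponding online gradient learning algorithm (OGLA). For bounded weights and suitably decreasing learning rates, they proved that the error converges and its gradient tends to zero. Under a further condition on the stationary set, the weights converge too. This leaves open whether the limit fits the data, and how many rules are needed to guarantee that it does.

The same question has a long history for neural networks. Bianchini et al. [3] excluded local minima for radial basis function classifiers under a separability condition on the data. With about one hidden unit per sample, suboptimal basins disappear [11] and almost all local minima are global [15]. Suboptimal local minima nevertheless exist at every network size for the usual smooth activations [6], the quadratic activation being an exception [19]. Global convergence of training is known for very wide networks with particular initializations [8]. In the limit of infinitely many units, convergent gradient flows reach global minimizers under suitable hypotheses [5,17]. None of these results identifies the limit of OGLA for a system of moderate size.

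We show that the answer changes at one rule per two samples. Our results are as follows.

1. For almost every training set, a stationary point with finite widths, positive error and positive semidefinite Hessian has fewer than $\lfloor J/2\rfloor$ nonzero consequents. If $n\ge\lfloor J/2\rfloor$, every local minimum with finite widths therefore has zero error (Theorem 1).
2. Let $n\ge\lfloor J/2\rfloor$ and $\eta_m=\eta_0(m+1)^{-\beta}$, where $\eta_0>0$ and $2/3<\beta\le1$. For almost every training set and almost every initial value, a run of OGLA with bounded weights and widths converges to zero error (Theorem 2).
3. If $n\le\lfloor J/2\rfloor-p$, both zero-error conclusions fail on an open set of training sets, the second for small $\eta_0$. For $n\ge2$ and $J=2n+2p$, this happens on data that the system can fit exactly (Theorem 3).

In the last case the system has about $pJ$ parameters when $J\gg p$. So the threshold is governed by the number of rules, not the number of parameters.

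The proof starts from the heat equation satisfied by Gaussians, which is known as a source of degeneracy in mixture estimation [10]. We differentiate a family of stationary points with respect to the data, in the manner of Terracini's lemma, and apply a trace argument. Strict saddles are then avoided for the reasons found in [14,16]. There remain degenerate saddles at which a rule with zero consequent duplicates another rule, a relative of the singularities studied in [9]. They require a separate dynamical argument.

Section 2 fixes the model and the notation. Section 3 contains the three theorems. Section 4 gives three examples that delimit them, and Section 5 concludes. The proofs of the dynamical lemmas are in the Appendix.

## 2. The neuro-fuzzy systems

We use the model of [12]. Rule $i$ has a consequent $u_i\in\mathbb R$ and a premise $\omega_i=(\mathbf c_i,\mathbf b_i)\in\mathbb R^{2p}$, and the output is

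$$y(\mathbf x)=\sum_{i=1}^n u_i\exp\Big(-\sum_{l=1}^p b_{li}^2(x_l-c_{li})^2\Big). \tag{1}$$

The widths are $1/|b_{li}|$. All weights are collected in $\mathbf w\in\mathbb R^{(2p+1)n}$.

A training set $\{\mathbf x^j,o^j\}_{j=0}^{J-1}$ is a point of $\mathbb R^{(p+1)J}$. "Almost every" and "null" refer to Lebesgue measure. Let $\mathbf h(\omega)\in\mathbb R^J$ list the firing strengths of the premise $\omega$ at the inputs, and put

$$F(\mathbf w)=\sum_i u_i\mathbf h(\omega_i),\qquad \mathbf e=F(\mathbf w)-\mathbf o,\qquad E_j=\tfrac12e_j^2,\qquad E=\sum_jE_j .$$

OGLA is the iteration

$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_j(\mathbf w^{mJ+j}),\qquad m\ge0,\quad 0\le j<J. \tag{2}$$

We use the following terms.

- A weight is *proper* if all $b_{li}\ne0$, that is, if all widths are finite.
- A rule is *live* if $u_i\neq0$ and *dead* otherwise.
- A stationary point is a *strict saddle* if its Hessian has a negative eigenvalue. It is a *nondegenerate local minimum* if its Hessian is positive definite.
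- A *trap* is a proper stationary point with $E>0$ and positive semidefinite Hessian.

Near a proper weight we may use the analytic coordinates $v_i$ and $\theta_i=(\mathbf a_i,\boldsymbol\tau_i)$ given by

$$a_{li}=2b_{li}^2c_{li},\qquad \tau_{li}=-b_{li}^2,\qquad v_i=u_i\exp\Big(-\sum_lb_{li}^2c_{li}^2\Big).$$

The terms above are unaffected by this change. Set

$$\Phi(\mathbf x)=(x_1,\dots,x_p,x_1^2,\dots,x_p^2),\qquad \varphi_i=\exp(\theta_i\cdot\Phi),$$

so that $y=\sum_iv_i\varphi_i$. Let $V$ be the span of $1$ and the components of $\Phi$. For a function $f$, write $[f]=(f(\mathbf x^j))_j$ and $\langle f\rangle=\mathbf e\cdot[f]$. With $\mathbf e$ held fixed, put $g(\theta)=\langle\exp(\theta\cdot\Phi)\rangle$. This function satisfies the heat equations $\partial g/\partial\tau_l=\partial^2g/\partial a_l^2$.

At a trap we have $g(\theta_i)=0$ and $\nabla g(\theta_i)=0$ for every rule. Equivalently,

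$$\langle q\varphi_i\rangle=0\qquad(q\in V,\ 1\le i\le n). \tag{3}$$

Indeed, stationarity gives $g(\theta_i)=0$ and $v_i\nabla g(\theta_i)=0$. For a dead rule, the $(\theta_i,\theta_i)$ block of the Hessian is zero. Semidefiniteness then forces the $(v_i,\theta_i)$ block, which is $\nabla g(\theta_i)$, to vanish.

Identify a variation of the live rules with the polynomials $q_i=\delta v_i+v_i\,\delta\theta_i\cdot\Phi\in V$. By (3), the Hessian of the live subsystem at a trap is the quadratic form

$$\Big\|\Big[\sum_{i\ \rm live}q_i\varphi_i\Big]\Big\|^2+\sum_{i\ \rm live}\frac{\langle q_i^2\varphi_i\rangle}{v_i}. \tag{4}$$

Finally, let

$$R_i=\{q\in V:\ \langle q\tilde q\varphi_i\rangle=0\text{ for all }\tilde q\in V\}.$$

This space contains the constants. It contains nothing else exactly when $\nabla^2g(\theta_i)$ is nonsingular.

## 3. Stationary points and convergence analysis

### 3.1. The structure of traps

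Call a trap *simple* if it has the following four properties.

- **(S1)** The number of live rules is at least $1$ and at most $\lfloor J/2\rfloor-1$.
- **(S2)** Every dead rule has the same $\theta$ as exactly one live rule.
- **(S3)** Every matrix $\nabla^2g(\theta_i)$ is nonsingular and indefinite.
- **(S4)** The form (4) is positive definite.

We need three lemmas. The first is a theorem of Ax [2].

**Lemma 1.** *Let $z_1,\dots,z_k$, $k\ge1$, be complex power series in one variable, without constant terms and linearly independent over $\mathbb Q$. Then $\mathbb C(z_1,\dots,z_k,\exp z_1,\dots,\exp z_k)$ has transcendence degree at least $k+1$ over $\mathbb C$.*

The next lemma is close in spirit to recent work on the finiteness of the set of modes of a Gaussian mixture [1].

**Lemma 2.** *Let the numbers $x_l^j$ be algebraically independent over $\mathbb Q$, and let $\mathbf e\ne0$. Then every analytic curve $\theta(s)$ along which $g=0$ and $\nabla g=0$ is constant.*

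**Proof.** Let $S$ be the support of $\mathbf e$, and put $N=|S|$, $D=2p$ and $\Phi_j=\Phi(\mathbf x^j)$. Along the curve,

$$\sum_{j\in S}e_j\exp(\theta(s)\cdot\Phi_j)\,(1,\Phi_j)=0. \tag{5}$$

By algebraic independence, any $D+1$ or fewer of the vectors $(1,\Phi_j)$ are independent. Hence $N\ge D+2$, and (5) consists of $D+1$ independent linear equations in the $N$ exponentials.

If $\lambda^1,\dots,\lambda^D\in\mathbb Q^S$ are independent, then the vectors $\sum_j\lambda_j^r\Phi_j$ form a basis of $\mathbb R^D$. Their determinant is a rational polynomial in the inputs, so it suffices to check that this polynomial is nonzero. Choose $D$ indices on which $(\lambda^r_j)$ has a nonzero minor, give them inputs with independent $\Phi_j$, and set the other inputs to zero.

Suppose that $\theta(s)$ is not constant, and put $z_j=(\theta(s)-\theta(0))\cdot\Phi_j$ for $j\in S$. Let $k$ be the dimension of the space of rational linear relations among the $z_j$. The preceding paragraph shows that $k<D$ and that the curve lies in an affine space of dimension $D-k$. The field generated by all $z_j$ and $\exp z_j$ therefore has transcendence degree at most

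$$(D-k)+(N-D-1)=N-k-1.$$

Lemma 1 gives at least $N-k+1$, a contradiction. □

At a trap, let $S=\{j:e_j\ne0\}$. Write $f\approx\tilde f$ if the two functions agree at $\mathbf x^j$ for all $j\in S$. Put

$$H=\operatorname{span}\{[\varphi_i]:i\text{ live}\},\qquad \mathcal R=\sum_{i=1}^nR_i\varphi_i .$$

**Lemma 3.** *Suppose that a trap is chosen analytically for every training set in a nonempty open set. This set contains a training set with algebraically independent input coordinates at which the following hold.*

*(a) $H$ contains $[f]$ for every $f\in\mathcal R$, and it contains every vector supported outside $S$.*

*(b) If $f\in\mathcal R$ and $f\approx0$, then $\partial f/\partial x_l\approx0$ for every $l$.*

**Proof.** Shrink the open set so that $S$, the set of live rules and the rank of $\partial\mathbf e/\partial\mathbf o$ are constant. Choose in it a base point with algebraically independent input coordinates.

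Fix a polynomial $q$ that belongs to $R_i$ at the base point. Identity (3) holds for this fixed $q$ throughout the open set. Differentiate it at the base point. The term containing $\delta\theta_i$ is $\langle q\,(\delta\theta_i\cdot\Phi)\varphi_i\rangle=0$. By linearity,

$$\delta\mathbf e\cdot[f]+\sum_{j\in S}e_j\nabla f(\mathbf x^j)\cdot\delta\mathbf x^j=0\qquad(f\in\mathcal R) \tag{6}$$

for every variation of the training set. The vector $\delta\mathbf e$ is supported in $S$ and the $\delta\mathbf x^j$ are arbitrary. This proves (b).

Now fix the inputs. By stationarity, $-\mathbf e$ is the gradient with respect to $\mathbf o$ of the error at the chosen trap. Hence $\partial\mathbf e/\partial\mathbf o$ is symmetric. The vectors listed in (a) are orthogonal to its range, by (6) and the constancy of $S$. So they lie in its kernel.

By the constant rank theorem, every kernel vector is the velocity of an analytic curve $\mathbf o(s)$ along which $\mathbf e$ is constant. By (3) and Lemma 2, all $\theta_i$ are constant along this curve. Since $\mathbf o=\sum_{i\ \rm live}v_i[\varphi_i]-\mathbf e$, the velocity lies in $H$. □

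**Theorem 1.** *Let $n,p,J\ge1$.*

*(i) For almost every training set, every trap is simple.*

*(ii) If $n\ge\lfloor J/2\rfloor$, then for almost every training set every proper local minimum has zero error.*

*(iii) If $n\ge\lfloor J/2\rfloor$, then no training set has a proper strict local minimum with positive error.*

**Proof of Statement (i).** The pairs consisting of a training set and a trap that is not simple are described by finitely many analytic equations and inequalities. Such a semianalytic set is a countable union of analytic manifolds [4]. Suppose that its projection to the space of training sets is not null. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. Thus a trap that is not simple can be chosen analytically over an open set.

We show that the trap at the training set given by Lemma 3 is simple, which is a contradiction. It has a live rule, because $0\ne[\varphi_1]\in H$.

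*Step 1: an independence property.* Fix an input $l$, and abbreviate $\xi=x_l$, $a_i=a_{li}$ and $\tau_i=\tau_{li}$. Let $I$ be the set of live rules with $\xi\in R_i$, and let $I'$ be the set of the other live rules. We claim that, for affine functions $\ell_i$ of $\xi$,

$$\sum_{i\ \rm live}\ell_i\varphi_i\approx0\quad\Longrightarrow\quad \ell_i\text{ is constant for every }i\in I'. \tag{7}$$

By Lemma 3(a), we can change the constant terms of the $\ell_i$ so that the sum vanishes at all inputs. Since $\ell_i^2\in V$, the form (4) then vanishes at $(\ell_i)$, by (3). The form is semidefinite, so $(\ell_i)$ lies in its kernel. This says that $\ell_i\in R_i$ for every live $i$, and (7) follows.

Choose $B\subset I$ so that the $\varphi_i$ with $i\in B$ form a basis, modulo $\approx$, of the span of the $\varphi_i$ with $i\in I$. Then the $\varphi_i$ with $i\in B\cup I'$ are independent modulo $\approx$. To see this, multiply a relation among them by $\xi$ and apply (7). By Lemma 3(a), there are coefficients $\alpha_{ik}$ with

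$$\xi\varphi_i\approx\sum_{k\in B\cup I'}\alpha_{ik}\varphi_k\qquad(i\in B). \tag{8}$$

The difference of the two sides belongs to $\mathcal R$. Lemma 3(b) therefore allows us to apply the operator $\partial/\partial\xi-(a_i+2\tau_i\xi)$ to (8). This gives

$$\varphi_i\approx\sum_{k\in B\cup I'}\alpha_{ik}\big(a_k-a_i+2(\tau_k-\tau_i)\xi\big)\varphi_k .$$

By (7), $\alpha_{ik}(\tau_k-\tau_i)=0$ for $k\in I'$. Substitute (8) for $\xi\varphi_k$ when $k\in B$, and compare the coefficients of $\varphi_i$:

$$1=2\sum_{k\in B}\alpha_{ik}\alpha_{ki}(\tau_k-\tau_i).$$

The summand is antisymmetric in $i$ and $k$. Summing over $i\in B$ gives $|B|=0$. No $\varphi_i$ vanishes at an input, so $I$ is empty. Together with (7), this proves:

$$\text{for each }l,\text{ the functions }\varphi_i,\ x_l\varphi_i\ (i\text{ live})\text{ are independent modulo}\approx. \tag{9}$$

*Step 2: property (S1).* By (3), both $(e_j)_j$ and $(e_jx_1^j)_j$ are orthogonal to all $[\varphi_i]$ and $[x_1\varphi_i]$. These two vectors are independent, because $|S|\ge2$ by (3) and the $x_1^j$ are distinct. If there are $k$ live rules, (9) gives $2k+2\le J$.

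*Step 3: properties (S2) and (S3).* Take any rule $i$ and any $q\in R_i$. Lemma 3(a) gives $q\varphi_i\approx\sum_{k\ \rm live}\alpha_k\varphi_k$. Differentiating as in Step 1, we obtain, for every $l$,

$$\frac{\partial q}{\partial x_l}\,\varphi_i\approx\sum_{k\ \rm live}\alpha_k\big(a_{lk}-a_{li}+2(\tau_{lk}-\tau_{li})x_l\big)\varphi_k .$$

Let $i$ be live. The term $k=i$ vanishes and $\partial q/\partial x_l$ is affine in $x_l$. By (9), $q$ is constant. Thus $\nabla^2g(\theta_i)$ is nonsingular. Its diagonal entry $\langle x_1^2\varphi_i\rangle$ is zero, so it is indefinite.

Let $i$ be dead, and take $q=1$. By (9), $\alpha_k(\theta_k-\theta_i)=0$ for every live $k$. Some $\alpha_k$ is nonzero, and the live $\theta_k$ are distinct by (9). This proves (S2) and completes (S3).

*Step 4: property (S4).* Differentiate the stationarity equations of the live subsystem with respect to $\mathbf o$. For that subsystem we get $\nabla^2E\;\partial\mathbf w/\partial\mathbf o=DF^{T}$. Hence every $(q_i)$ in the kernel of (4) satisfies $[\sum q_i\varphi_i]=0$. It follows from (4) that $q_i\in R_i$, so each $q_i$ is constant. By (9), all $q_i$ vanish.

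**Proof of Statement (ii).** A proper local minimum with positive error is a trap. By (S1), it has a dead rule. A small change of the premise of that rule leaves $E$ unchanged, so it gives another local minimum. The change can be chosen to violate (S2), which contradicts (i).

**Proof of Statement (iii).** Around such a minimum, take a small closed ball of proper weights on which $E>0$, with $E$ larger on the boundary than at the center. Both properties persist for nearby training sets. Each of these then has a proper local minimum with positive error, contrary to (ii). □

### 3.2. Convergence analysis

We use the following assumptions. The first two are those of [12].

- **(A1)** The weight sequence is bounded.
- **(A2)** $\eta_m>0$, $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.
- **(A2′)** $\eta_m=\eta_0(m+1)^{-\beta}$, where $\eta_0>0$ and $2/3<\beta\le1$.

Under (A1) and (A2), the error converges and $\nabla E$ tends to zero along the sequence [12, Theorem 1(i),(ii)]. In particular, a limit of the weights is stationary. We make no assumption on the stationary set.

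The next three lemmas are proved in the Appendix. Lemma 4 follows Li, Milzarek and Qiu [13], and Lemma 5 adapts the saddle avoidance results of [14,16] to the iteration (2). Lemma 6 is the new dynamical step.

**Lemma 4.** *Under (A1) and (A2′), the weights converge, and $\sum_m\eta_m\|\nabla E(\mathbf w^{mJ})\|<\infty$.*

**Lemma 5.** *Under (A2), the initial values from which OGLA converges to a strict saddle form a null set.*

**Lemma 6.** *Let $\mathbf w^*$ be a simple trap with at least one dead rule. Under (A2′), the initial values from which OGLA converges to $\mathbf w^*$ form a null set.*

**Theorem 2.** *For almost every training set, the following statements hold. The exceptional initial values may depend on the learning rates.*

*(i) Assume (A2). For almost every $\mathbf w^0$, if OGLA converges to a proper weight with at least $\lfloor J/2\rfloor$ live rules, then the error tends to zero.*

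*(ii) Assume (A2′). For almost every $\mathbf w^0$, if (A1) holds, then OGLA converges to a weight $\mathbf w^*$. If $\mathbf w^*$ is proper, then either $E(\mathbf w^*)=0$, or $n<\lfloor J/2\rfloor$ and $\mathbf w^*$ is a nondegenerate local minimum.*

*(iii) Assume (A2′) and $n\ge\lfloor J/2\rfloor$. For almost every $\mathbf w^0$, if the weights and the widths stay bounded, then OGLA converges to a weight with zero error.*

**Proof.** Fix a training set for which every trap is simple.

*Proof of Statement (i).* If such a limit has positive error, it is not a trap, by (S1). It is therefore a strict saddle, and Lemma 5 applies.

*Proof of Statement (ii).* Convergence follows from Lemma 4. By (S4), the live part of a trap is an isolated stationary point of a subsystem. By (S2), each live part has only finitely many completions to a trap. So there are at most countably many traps.

By Lemmas 5 and 6, outside a null set of initial values the limit is neither a strict saddle nor a trap with a dead rule. A proper limit with positive error is then a simple trap with $n$ live rules. Now apply (S1) and (S4).

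*Proof of Statement (iii).* Bounded widths make the limit proper, so (ii) applies. □

### 3.3. Sharpness of the number of rules

**Theorem 3.** *Let $n\ge1$ and $J\ge2n+2p$. There is a nonempty open set of training sets for each of which the following hold.*

*(i) $E$ has a proper nondegenerate local minimum $\mathbf w^*$ with $E(\mathbf w^*)>0$.*

*(ii) If $n\ge2$ and $J=2n+2p$, another proper weight has zero error.*

*(iii) If (A2) holds and $\sup_m\eta_m$ is small enough, OGLA converges to $\mathbf w^*$ from every initial value near $\mathbf w^*$.*

The construction glues local configurations together, as in Viro's patchworking and Shustin's version of it for singular points [18].

**Proof of Statements (i) and (ii).** Call $\mathbf w$ a *fold* of a smooth map $F$ if there is $\mathbf e\ne0$ such that $DF^T\mathbf e=0$ and $\mathbf e\cdot D^2F$ is positive definite on $\ker DF$. For small $\epsilon>0$, a fold is a nondegenerate local minimum of $\|F-\mathbf o\|^2$, where $\mathbf o=F(\mathbf w)-\epsilon\mathbf e$. Conversely, a nondegenerate local minimum with nonzero residual is a fold. Hence folds persist under $C^2$-small perturbations of $F$. They are also preserved when $F$ is multiplied by an invertible diagonal matrix. We first take $J=2n+2p$.

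*Step 1: the inputs.* For $1\le k\le n+1$, put $s_k=(-1)^kk/(4n+4)$. Let $A_k$ consist of the two points $(\xi,\xi^2,\dots,\xi^2)\in\mathbb R^p$ with $\xi=-k$ and $\xi=k+s_k$. Let $Z$ consist of the $2p-2$ points at distance $M$ from the origin on the coordinate axes $2,\dots,p$, where $M$ is large. The inputs are the points of $Z,A_1,\dots,A_{n+1}$. Put

$$S_i=Z\cup A_i\cup A_{i+1},\qquad \pi_k(\xi)=(\xi+k)(\xi-k-s_k).$$

The members of $V$ that vanish on $Z$ are $\pi(x_1)-\pi(0)M^{-2}\sum_{l\ge2}x_l^2$, where $\deg\pi\le2$. Perturbing $\pi_k$ slightly, we obtain for large $M$ a polynomial $P_k\in V$ that vanishes on $Z\cup A_k$, is negative on $A_{k'}$ for $k'<k$, and is positive on $A_{k'}$ for $k'>k$.

A vector $\mu$ on $S_i$ annihilates $V$ exactly when both of the following hold:

- its restriction to $A_i\cup A_{i+1}$ annihilates $1-(p-1)M^{-2}\xi^4$, $\xi$ and $\xi^2$;
- its value at each point of $Z$ is $-\frac12M^{-2}\sum_{A_i\cup A_{i+1}}\mu\,\xi^4$.

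For large $M$, the solution $\mu_i$ is unique up to scale. So restriction to $S_i$ maps $V$ bijectively onto $\mu_i^\perp$. Normalize $\mu_i$ so that, as $M\to\infty$, it tends to $(-1)^i/(\pi_i\pi_{i+1})'(\xi)$ on $A_i\cup A_{i+1}$. These limiting values satisfy

$$\sum_{A_i\cup A_{i+1}}\mu_i\xi^4=(-1)^i(s_i+s_{i+1})<0,\qquad \sum_{A_i}\mu_i=\frac{(-1)^i(s_{i+1}-s_i)}{\pi_{i+1}(-i)\,\pi_{i+1}(i+s_i)}<0 .$$

For large $M$, therefore, $\mu_i$ is positive on $Z$ and tends to zero there, and

$$\sum_{Z\cup A_i}\mu_i<0<\sum_{A_{i+1}}\mu_i. \tag{10}$$

Its sign is $(-1)^k$ at $\xi=-k$ and $(-1)^{k+1}$ at $\xi=k+s_k$, for both $k=i$ and $k=i+1$. Thus all $\mu_i$ defined at an input have the same sign there.

*Step 2: a limiting system.* Define $F_0:V^n\to\mathbb R^J$ by letting rule $i$ contribute $\exp q_i$ on $S_i$ and zero elsewhere. Its possible contributions are the positive vectors $z^i$ on $S_i$ with $\sum_j\mu_i(j)\log z^i_j=0$.

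Choose $\mathbf e$ with the signs of the $\mu_i$ so that $\sum_j\mu_i(j)\log(\mu_i(j)/e_j)=0$ for every $i$. This can be done successively, by adjusting an entry in $A_{i+1}$. For any $\lambda_i>0$, the vectors $z^i_j=\lambda_i\mu_i(j)/e_j$ are then admissible, and $DF_0^T\mathbf e=0$ at the resulting point.

Describe a variation by $\chi^i_j=\lambda_i\mu_i(j)\,\delta q_i(\mathbf x^j)$. Each $\chi^i$ is an arbitrary vector on $S_i$ with zero sum. The kernel of $DF_0$ is given by $\sum_i\chi^i=0$, and

$$\mathbf e\cdot D^2F_0=\sum_i\frac1{\lambda_i}\sum_{j\in S_i}\frac{(\chi^i_j)^2}{\mu_i(j)}. \tag{11}$$

We use a consequence of the Cauchy–Schwarz inequality:

(∗) If exactly one of the nonzero numbers $m_j$ is negative and $\sum m_j<0$, then $\sum\chi_j^2/m_j$ is positive definite on vectors with zero sum.

Take $\lambda_1=1$. If $n=1$, the kernel is trivial and we have a fold. In that case go to Step 5.

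*Step 3: the first two rules.* Label the points of $A_2$ by $+$ and $-$ according to the sign of $\mathbf e$. For $i=1,2$, write $\mu_i(+)=\alpha_i$ and $\mu_i(-)=-\kappa_i\alpha_i$. By (10), $0<\kappa_1<1<\kappa_2$, and the same holds in the limit $M\to\infty$. Put $\varkappa=\kappa_1\alpha_1/(\lambda_2\kappa_2\alpha_2)$.

Multiply $(z^1_+,z^1_-)$ by $(s^{\kappa_1},s)$ and $(z^2_+,z^2_-)$ by $(\tilde s^{\kappa_2},\tilde s)$, where $\tilde s=1+\varkappa-\varkappa s$ and $0<s\le1$. Both contributions remain admissible. Only the output at $+$ changes, and it equals $\Gamma(s)/e_+$, where

$$\Gamma(s)=\alpha_1s^{\kappa_1}+\lambda_2\alpha_2\tilde s^{\kappa_2}.$$

The derivative $\Gamma'$ has the sign of

$$\psi(s)=(\kappa_1-1)\log s-(\kappa_2-1)\log\tilde s .$$

This function is strictly convex, tends to $+\infty$ at $0$ and vanishes at $1$. Moreover $\psi'(1)=\kappa_1-1+\varkappa(\kappa_2-1)$. For the value of $\lambda_2$ at which $\psi'(1)=0$, we have $\Gamma(0)<\Gamma(1)$. Fix a slightly smaller $\lambda_2$, so that

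$$\psi'(1)>0,\qquad \Gamma(0)<\Gamma(1). \tag{12}$$

We make this choice for the limiting values of the $\mu_i$. Then (12) persists for large $M$.

On the kernel for the first two rules, $\chi^1=-\chi^2$ is supported on $Z\cup A_2$. There (11) equals $\sum(\chi^1_j)^2/m_j$, where

$$1/m_j=1/\mu_1(j)+1/(\lambda_2\mu_2(j)).$$

The inequality $\psi'(1)>0$ is equivalent to $m_++m_-<0$, and $m_j\to0$ on $Z$ as $M\to\infty$. By (∗), the form is positive definite for large $M$. Fix such an $M$.

*Step 4: the other rules.* Suppose that (11) is positive definite on the kernel for rules $1,\dots,i-1$. On the kernel for rules $1,\dots,i$, the vector $\chi^i$ vanishes on $A_{i+1}$. By (10) and (∗), its term in (11) is positive unless $\chi^i=0$. The whole form is therefore positive definite when $\lambda_i$ is small enough. By induction, $F_0$ has a fold.

By (12), $\Gamma$ first increases and then decreases on $(0,1)$, and there is $s_0\in(0,1)$ with $\Gamma(s_0)=\Gamma(1)$ and $\Gamma'(s_0)>0$. This gives a second point with the same value of $F_0$. At that point the first two rules have independent tangent vectors supported on $A_2$. Together with the tangent hyperplane of rule 1, they span $\mathbb R^{S_1}$. The tangent space of each later rule $i$ projects onto $\mathbb R^{A_{i+1}}$. Hence $DF_0$ is surjective there.

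*Step 5: return to Gaussian rules.* Put $\Psi_1=0$ and $\Psi_{i+1}=\Psi_i+P_{i+1}$. At any input, $\max_i\Psi_i$ is attained exactly by those $i$ for which $S_i$ contains that input. Use the rules

$$\exp\big(q_i+L\Psi_i-L'\|\mathbf x\|^2\big),$$

and multiply output $j$ by $\exp\big(L'\|\mathbf x^j\|^2-L\max_i\Psi_i(\mathbf x^j)\big)$. The resulting map does not depend on $L'$, and it tends to $F_0$ locally in $C^2$ as $L\to\infty$.

For large $L$, this map has a fold. If $n\ge2$, it also has a point with the same value and surjective derivative. Take $L'$ so large that all quadratic coefficients are negative at both points, and undo the scaling of the outputs. Both points are now proper weights of (1).

Choosing $\mathbf o$ as at the start of the proof, with $\epsilon$ small, gives (i) and (ii) for one training set. If $J>2n+2p$, add samples with zero residual at $\mathbf w^*$. This preserves stationarity and adds a positive semidefinite matrix to the Hessian. In all cases, the implicit function theorem extends the conclusions to nearby training sets.

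**Proof of Statement (iii).** One cycle maps $\mathbf w$ to $\mathbf w-\eta_m\nabla E(\mathbf w)+O(\eta_m^2)$. On a small ball about $\mathbf w^*$, the distances $r_m=\|\mathbf w^{mJ}-\mathbf w^*\|$ therefore satisfy $r_{m+1}\le(1-\lambda\eta_m)r_m+C\eta_m^2$ for some $\lambda,C>0$. For small learning rates the ball is invariant, and (A2) gives $r_m\to0$. □

## 4. Examples

The first two examples use the inequality

$$E(\mathbf w)-E(\mathbf w^*)\ge\mathbf e\cdot\big(F(\mathbf w)-F(\mathbf w^*)\big), \tag{13}$$

where $\mathbf e$ is the residual at $\mathbf w^*$.

**Example 1** (Infinite widths). Let $J\ge2$, let $\bar o$ be the mean target, and put $e_j=\bar o-o^j$. For almost every training set, $\bar o\ne0$ and each function $\sum_je_j(x_l^j-c_l)^2$ is affine and nonconstant in $c_l$. Choose $\mathbf c$ so that all these functions have the sign of $-\bar o$. Let $\mathbf w^*$ have $u_i=\bar o/n$, $\mathbf c_i=\mathbf c$ and $\mathbf b_i=0$. Near $\mathbf w^*$,

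$$\mathbf e\cdot F(\mathbf w)=-\sum_{i,l}u_ib_{li}^2\sum_je_j(x_l^j-c_{li})^2+O\Big(\sum_i\|\mathbf b_i\|^4\Big)\ge0=\mathbf e\cdot F(\mathbf w^*).$$

By (13), $\mathbf w^*$ is a local minimum with positive error, for every $n$. So properness cannot be dropped from Theorem 1(ii).

**Example 2** (Frozen widths). Let $p=1$ and $J=3$, take distinct inputs, and freeze all $b_i$ at $1$. Let $\mu_j=\prod_{k\ne j}(x^j-x^k)^{-1}$. For $U,\epsilon>0$ and $c\in\mathbb R$, put $e_j=\epsilon\mu_j/h_j(c)$ and $\mathbf o=U\mathbf h(c)-\mathbf e$.

For any $\tilde c$, the number $\mathbf e\cdot\mathbf h(\tilde c)$ is a positive multiple of a second divided difference of $\exp(2(\tilde c-c)x)$. It is therefore nonnegative, and it vanishes at $\tilde c=c$. By (13), $u_i=U/n$ and $c_i=c$ give a local minimum with positive error for every $n$. These targets fill a set with nonempty interior, since $\mathbf e$ is normal to the surface $\{U\mathbf h(c)\}$. Training the widths is thus essential.

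**Example 3** (Traps above the threshold). Let $p=1$ and $J=4$. Theorem 3 gives an open set of training sets on which the one-rule system has a nondegenerate local minimum with positive error. Append any number of dead copies of that rule. The result is stationary, and the Hessian computation in the proof of Lemma 6 shows that it is a trap. Hence avoidance of strict saddles alone does not give Theorem 2(iii).

## 5. Conclusion

For almost every training set, $\lfloor J/2\rfloor$ Gaussian rules remove all local minima with finite widths and positive error. With that many rules and the learning rates (A2′), a bounded run of OGLA from almost any initial value either reaches zero error or sends some width to infinity. The number of rules is exact for one input and can be lowered by at most $p-1$ for $p$ inputs.

We have not shown that the weights or widths stay bounded. For $1/2<\beta\le2/3$ we have only Theorem 2(i), which requires enough live rules in the limit. Special inputs, such as exact grids, are covered only by Theorem 1(iii). These cases and the exact threshold for $p\ge2$ are left open.

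## Appendix

Write $\mathbf w_m=\mathbf w^{mJ}$ and $G_m=\|\nabla E(\mathbf w_m)\|$. Let $T_m$ be the map of cycle $m$. Uniformly on bounded sets,

$$T_m(\mathbf w)=\mathbf w-\eta_m\nabla E(\mathbf w)+O(\eta_m^2),\qquad DT_m=I-\eta_m\nabla^2E+O(\eta_m^2). \tag{14}$$

Each step in (2) is an analytic map. Its Jacobian determinant is not identically zero, since it tends to $1$ when the centers go to infinity with the consequents and nonzero $b_{li}$ fixed. The step is therefore a local diffeomorphism outside a null set. It follows that preimages of null sets under each $T_m$ are null.

The letter $C$ denotes positive constants that may change from line to line.

**Proof of Lemma 4.** Let $E^*$ be the limit of the error. By (14) and Taylor's formula, for large $m$,

$$E(\mathbf w_{m+1})\le E(\mathbf w_m)-\tfrac12\eta_mG_m^2+C\eta_m^3.$$

Put $\Lambda_m=(C+1)\sum_{m'\ge m}\eta_{m'}^3$ and $W_m=E(\mathbf w_m)-E^*+\Lambda_m$. For large $m$, the sequence $W_m$ decreases strictly to zero, and

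$$W_m-W_{m+1}\ge\tfrac12\eta_mG_m^2. \tag{15}$$

Apply the Łojasiewicz gradient inequality [4] to the analytic function $E$ on the compact set of limit points. It gives $|E(\mathbf w_m)-E^*|^\vartheta\le CG_m$ for large $m$ and some $\vartheta\in(0,1)$. Increase $\vartheta$, keeping it below $1$, so that $\beta+(3\beta-1)\vartheta>1$. Then $\sum\eta_m\Lambda_m^\vartheta<\infty$.

If $G_m<\Lambda_m^\vartheta$, then $\eta_mG_m$ is bounded by a term of this series. Otherwise $W_m^\vartheta\le CG_m$, and (15) gives

$$\eta_mG_m\le C\big(W_m^{1-\vartheta}-W_{m+1}^{1-\vartheta}\big).$$

Thus $\sum\eta_mG_m<\infty$, and $\mathbf w_m$ converges by (14). The iterates within a cycle have the same limit, because $\eta_m\to0$. □

**Proof of Lemma 5.** Let $\mathbf w^*$ be a strict saddle with Hessian $A$, whose negative eigenvalues are at most $-\lambda<0$. Split a vector as $\Delta_1+\Delta_2$, with $\Delta_1$ in the negative spectral subspace and $\Delta_2$ orthogonal to it.

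Take two points with difference $\Delta$ in a small closed ball about $\mathbf w^*$. For large $m$, by (14), the difference $\Delta^+$ of their images is within $\lambda\eta_m\|\Delta\|/4$ of $(I-\eta_mA)\Delta$. If $\|\Delta_2\|\le\|\Delta_1\|$, then

$$\|\Delta_2^+\|\le(1+\lambda\eta_m/2)\|\Delta_1\|\le\|\Delta_1^+\|.$$

Since $\sum\eta_m=\infty$, two distinct points with such a difference cannot both stay in the ball.

For each large $m$, the points whose orbits from cycle $m$ stay in the ball thus form a closed set that meets each translate of the negative subspace at most once. This set is null by Fubini's theorem, and so is its preimage at time zero. The interiors of countably many such balls cover all strict saddles. □

**Proof of Lemma 6.** Put $t_m=\sum_{m'<m}\eta_{m'}$. Assumption (A2′) gives

$$\eta_mt_m^2\to0,\qquad\sum_mt_m\eta_m^2<\infty,\qquad\sum_{m'\ge m}\eta_{m'}^2=o(t_m^{-1}),\qquad\Lambda_m=o(t_m^{-3}). \tag{16}$$

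Steps 1–4 show that $t_m(\mathbf w_m-\mathbf w^*)$ converges whenever $\mathbf w_m\to\mathbf w^*$. Step 5 shows that this behavior is unstable.

*Step 1: estimates near the trap.* Changing the sign of a coordinate $b_{li}$ commutes with OGLA. By (S2), we may therefore assume that each dead rule $k$ has the same premise as a live rule $i(k)$. Here "live" and "dead" refer to $\mathbf w^*$. Write

$$r=\|\mathbf w-\mathbf w^*\|,\quad G=\|\nabla E(\mathbf w)\|,\quad \varepsilon=\|\mathbf e-\mathbf e^*\|,\quad d_i=\omega_i-\omega_i^*,\quad g_{\mathbf e}(\omega)=\mathbf e\cdot\mathbf h(\omega).$$

The components of $\nabla E$ are $g_{\mathbf e}(\omega_i)$ and $u_i\nabla g_{\mathbf e}(\omega_i)$. At each $\omega_i^*$, the function $g_{\mathbf e^*}$ and its gradient vanish. Its Hessian $Q_i$ there is nonsingular and indefinite, by (S3).

For live $i$, let $U_i=u_i+\sum_{i(k)=i}u_k$. Let $\hat{\mathbf w}$ be the weight of the live subsystem with consequents $U_i$ and premises $\omega_i$. As a quadratic form, $A=\nabla^2E(\mathbf w^*)$ is the Hessian of that subsystem evaluated at $\hat{\mathbf w}-\hat{\mathbf w}^*$. By (S4), its kernel $K$ is given by $U_i=U_i^*$ and $d_i=0$ for all live $i$. Write $\mathbf w-\mathbf w^*=\mathbf y+\mathbf z$, with $\mathbf z\in K$ and $\mathbf y\perp K$.

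Since $Q_i$ is nonsingular, $|u_i|\|d_i\|\le C(G+|u_i|\varepsilon)$ for every rule. The outputs of $\mathbf w$ and $\hat{\mathbf w}$ therefore differ by

$$\sum_{k\ \rm dead}u_k\big(\mathbf h(\omega_k)-\mathbf h(\omega_{i(k)})\big)=O(G+r\varepsilon).$$

So the gradient of the subsystem at $\hat{\mathbf w}$ is $O(G+r\varepsilon)$. By (S4), the same bound holds for $\hat{\mathbf w}-\hat{\mathbf w}^*$, and hence for $\varepsilon$. For small $r$, we conclude that

$$\varepsilon+\|\mathbf y\|+\sum_{i\ \rm live}\big(|U_i-U_i^*|+\|d_i\|\big)+\sum_{k\ \rm dead}|u_k|\|d_k\|\le CG. \tag{17}$$

Taylor's formula now gives

$$|d_k^TQ_kd_k|\le C(G+r^3),\qquad E(\mathbf w)-E(\mathbf w^*)\le C(G^2+r^3). \tag{18}$$

*Step 2: a lower bound for the gradient.* Let $\mathbf w_m\to\mathbf w^*$. Lemma 4 and (15) apply. Put

$$r_m=\|\mathbf w_m-\mathbf w^*\|,\qquad \sigma_m=\sup_{m'\ge m}r_{m'},\qquad \rho_m=\sigma_m+1/t_m.$$

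We claim that

$$r_m^2\le CG_m+o(\rho_m^2). \tag{19}$$

Fix a dead rule, and denote its data at cycle $m$ by $u_m$, $d_m$ and $Q$. By (14) and (17),

$$d_{m+1}=\exp(-\eta_mu_mQ)\,d_m+O(\eta_mr_mG_m+\eta_m^2).$$

The error terms from cycle $m$ onward sum to $o(\rho_m)$.

Let $d_m^\pm$ be the components of $d_m$ in the positive and negative spectral subspaces of $Q$. Suppose that both have norm at least $\kappa\rho_m$ for infinitely many $m$, where $\kappa>0$. Let $\lambda$ be the smallest absolute value of an eigenvalue of $Q$. For these $m$ and all real $s$,

$$\|\exp(-sQ)d_m\|\ge\kappa\exp(\lambda|s|)\rho_m.$$

Choose $L>0$ with $\kappa\exp(\lambda L)\ge2$, and put $s_{m'}=\sum_{m\le m''<m'}\eta_{m''}u_{m''}$. Up to and including the first index at which $|s_{m'}|\ge L$, we have, uniformly in $m'$,

$$d_{m'}=\exp(-s_{m'}Q)d_m+o(\rho_m).$$

Take $m$ large. If such an index exists, then $\|d_{m'}\|>\rho_m$ there, which is impossible. If none exists, then $\|d_{m'}\|\ge\kappa\rho_m/2$ for all $m'\ge m$, contrary to convergence. Thus $\min(\|d_m^+\|,\|d_m^-\|)=o(\rho_m)$. With (18), this gives

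$$\|d_m\|^2\le CG_m+o(\rho_m^2). \tag{20}$$

To control the consequents, we use a quantity analogous to the balancing invariants of [7]:

$$N(\mathbf w)=\tfrac12\sum_{i=1}^n(u_i-u_i^*)^2-\tfrac14\sum_{k\ \rm dead}\|d_k\|^2 .$$

A direct computation gives

$$\nabla N\cdot\nabla E=\sum_{i\ \rm live}(U_i-U_i^*)g_{\mathbf e}(\omega_i)+\sum_{k\ \rm dead}u_k\Big(g_{\mathbf e}(\omega_k)-g_{\mathbf e}(\omega_{i(k)})-\tfrac12d_k\cdot\nabla g_{\mathbf e}(\omega_k)\Big).$$

Splitting $g_{\mathbf e}=g_{\mathbf e^*}+g_{\mathbf e-\mathbf e^*}$ shows that the last bracket is $O(\|d_k\|^3+\|d_{i(k)}\|^2+r\varepsilon)$. By (17), $\nabla N\cdot\nabla E=O(G^2+r^2G)$. Hence

$$|N(\mathbf w_{m+1})-N(\mathbf w_m)|\le C\big(\eta_mG_m^2+\eta_mr_m^2G_m+r_m\eta_m^2+\eta_m^4\big).$$

Sum from $m$ to infinity, and use (15), (16) and (18). This yields

$$|N(\mathbf w_m)|\le CW_m+o(\rho_m^2)\le CG_m^2+o(\rho_m^2).$$

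Together with (17) and (20), this proves (19).

*Step 3: the rate $r_m=O(1/t_m)$.* Suppose that $m$ is large and $\sigma_m\ge1/t_m$. By (19), $G_{m'}\ge\sigma_m^2/C$ whenever $m'\ge m$ and $r_{m'}\ge\sigma_m/2$. Start at an index where $r_{m'}=\sigma_m$, and continue until the distance first falls below $\sigma_m/2$. By (14) and (16), $\sum\eta_{m'}G_{m'}\ge\sigma_m/4$ over these steps. Then (15) gives $W_m\ge\sigma_m^3/C$. In all cases, therefore,

$$\rho_m^3\le C(W_m+t_m^{-3}). \tag{21}$$

Combining (16), (18), (19) and (21), we get $W_m\le CG_m^{3/2}+t_m^{-3}$ for large $m$.

If $W_m\ge2t_m^{-3}$, then (15) gives $W_{m+1}\le W_m-\eta_mW_m^{4/3}/C$, and so $W_{m+1}^{-1/3}\ge W_m^{-1/3}+\eta_m/C$. Otherwise $W_{m+1}^{-1/3}\ge W_m^{-1/3}\ge t_{m+1}/2$. By induction, $W_m^{-1/3}\ge t_m/C$. Now (21) gives $r_m=O(1/t_m)$.

*Step 4: convergence after rescaling.* We have $\mathbf y_{m+1}=(I-\eta_mA)\mathbf y_m+O(\eta_mt_m^{-2})$. Since $A$ is positive definite on $K^\perp$ and $t_{m+1}^2/t_m^2=1+o(\eta_m)$, induction gives $\mathbf y_m=O(t_m^{-2})$.

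As coordinates on $K$, use the consequents $\nu=(\nu_k)$ and displacements $d_k$ of the dead rules. The squared norm is $\nu^TM\nu+\sum\|d_k\|^2$ for a positive definite matrix $M$. The cubic Taylor term of $E$ on $\mathbf w^*+K$ is

$$P(\mathbf z)=\tfrac12\sum_{k\ \rm dead}\nu_k\,d_k^TQ_kd_k .$$

The component of $\nabla E(\mathbf w_m)$ in $K$ is thus $\nabla P(\mathbf z_m)+O(t_m^{-3})$. Put $\zeta_m=t_m\mathbf z_m$ and $\gamma_m=\eta_m/t_m$. The sequence $\zeta_m$ is bounded, and

$$\zeta_{m+1}=\zeta_m+\gamma_m\big(\zeta_m-\nabla P(\zeta_m)\big)+O(\eta_mt_m^{-2}+t_m\eta_m^2). \tag{22}$$

The errors are summable, $\sum\gamma_m=\infty$ and $\sum\gamma_m^2<\infty$.

This is gradient descent for $P-\frac12\|\zeta\|^2$ with summable errors, so $\sum\gamma_m\|\zeta_m-\nabla P(\zeta_m)\|^2<\infty$. It follows that $\zeta_m-\nabla P(\zeta_m)\to0$. Otherwise its norm would stay above a positive constant on infinitely many disjoint stretches, each with $\sum\gamma_m$ bounded below.

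The limit points of $\zeta_m$ form a connected set, because the increments tend to zero. They satisfy

$$d_k=\nu_kQ_kd_k,\qquad (M\nu)_k=\tfrac12d_k^TQ_kd_k .$$

For each $k$, either $\nu_k$ is the reciprocal of an eigenvalue of $Q_k$, or $(M\nu)_k=0$. The principal submatrices of $M$ are invertible, so only finitely many $\nu$ are possible. Hence the $\nu$-component of $\zeta_m$ converges.

On the limit set, $\|d_k\|^2=2\nu_k(M\nu)_k$ is constant. If this constant is zero, the $d_k$-component tends to zero. Otherwise that component approaches a fixed eigenspace of $Q_k$. By (22), its projection to this eigenspace is multiplied at each late step by a positive scalar, up to a summable error. The norm of the projection has a positive limit, so its direction has finite variation and converges. We have shown that $t_m(\mathbf w_m-\mathbf w^*)$ converges to a vector of $K$.

*Step 5: instability.* Fix $\zeta\in K$, and let $B$ be the derivative of $\nabla^2E$ at $\mathbf w^*$ in the direction $\zeta$. Its compression to $K$ is $\nabla^2P(\zeta)$. This compression is not positive definite, because $P$ is linear in $\nu$.

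Let $K_1\ne\{0\}$ and $K_2$ be its nonpositive and positive spectral subspaces. Let $\lambda>0$ be a lower bound for its eigenvalues on $K_2$ and for those of $A$ on $K^\perp$. Split vectors as $\Delta_1+\Delta_2+\Delta_3$ along $K_1\oplus K_2\oplus K^\perp$.

For $0<\delta\le1$, let $\mathcal B_m$ be the closed ball with center $\mathbf w^*+\zeta/t_m$ and radius $\delta/t_m$. For large $m$, by (14) and (16), two points of $\mathcal B_m$ with difference $\Delta$ have images with difference

$$\Delta^+=(I-\eta_mA-\gamma_mB)\Delta+O(\delta\gamma_m\|\Delta\|).$$

Suppose that $\|\Delta_2\|\le\|\Delta_1\|$ and $\|\Delta_3\|\le\delta\|\Delta_1\|$. Then, with $C$ independent of $\delta$,

$$\begin{aligned}
\|\Delta_1^+\|&\ge(1-C\delta\gamma_m)\|\Delta_1\|,\\
\|\Delta_2^+\|&\le(1-\lambda\gamma_m+C\delta\gamma_m)\|\Delta_1\|,\\
\|\Delta_3^+\|&\le\big((1-\lambda\eta_m)\delta+C\gamma_m\big)\|\Delta_1\|.
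\end{aligned}$$

Choose $\delta=\delta(\zeta)$ with $2C\delta\le\min(\lambda,1)$. Since $\gamma_m=o(\eta_m)$, the two conditions on $\Delta$ are preserved for large $m$. Moreover, $t_m\|\Delta_1\|$ is multiplied in each cycle by at least $(1+\gamma_m)(1-\gamma_m/2)$. If it is nonzero, it tends to infinity. But $t_m\|\Delta\|\le2\delta$ as long as both orbits lie in $\mathcal B_m$.

For each large $m_0$, consider the points at cycle $m_0$ whose orbits lie in $\mathcal B_m$ for all $m\ge m_0$. They form a closed set that meets each translate of $K_1$ at most once. This set and its preimage at time zero are null.

Countably many open balls with centers $\zeta$ and radii $\delta(\zeta)$ cover $K$. By Step 4, every initial value whose orbit converges to $\mathbf w^*$ belongs to one of the resulting countably many null sets. □
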